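\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\tM}{\widetilde M}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Graph Laplacians and removable singularities]{Growth of the intrinsic graph Laplacian and removability of isolated singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $g$ be a $C^1$ Riemannian metric on a punctured compact manifold, bounded above and below by smooth metrics. Let $L_t$ be the Gaussian graph Laplacian built from its geodesic distance and a positive Lipschitz density. We ask whether the growth of $\|L_tf\|_\infty$ as $t\downarrow0$ decides if the puncture is removable. On surfaces we prove, with no curvature assumption and for $0<\alpha<1$, that $\|L_tf\|_\infty=O(t^{(\alpha-1)/2})$ for all $f\in C^2$ if and only if $g$ extends as a $C^\alpha$ metric. The same holds in every dimension if $g$ is conformal to a $C^\alpha$ metric. Angularly conformal and conical metrics that do not extend continuously always produce the maximal rate $t^{-1/2}$. For general metrics the criterion fails in every dimension $d\ge3$: there are isolated singularities whose tangent cone is a non-Euclidean normed space, but for which $\|L_tf\|_\infty$ grows no faster than an arbitrarily prescribed divergent function.
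\end{abstract}
\maketitle

\section{Introduction}

\subsection{The intrinsic graph Laplacian}

Let $(\tM,\tilde g)$ be a smooth closed connected Riemannian manifold of dimension $d\ge2$. Fix $o\in\tM$ and put $M=\tM\setminus\{o\}$. Our \emph{standing assumptions} are that $p$ is a positive Lipschitz function on $\tM$ and that $g$ is a $C^1$ Riemannian metric on $M$ with
\begin{equation}\label{eq:comp}
\Lambda^{-2}\tilde g\le g\le\Lambda^2\tilde g
\end{equation}
for some $\Lambda\ge1$. The geodesic distance $d_g$ then extends to $\tM$. For $x\in\tM$ and a bandwidth $t>0$, set
\[
L_tf(x)=\frac1{t^{d/2+1}}\int_M e^{-d_g(x,y)^2/t}\bigl(f(x)-f(y)\bigr)p(y)\,d\vol_g(y).
\]
When $p\,d\vol_g$ is a probability measure, $L_t$ is the expectation of the unnormalized graph Laplacian $L_{n,t}$ of $n$ independent samples. For $f\in C^2(\tM)$ one always has $\|L_tf\|_\infty=O(t^{-1/2})$.

\smallskip
\noindent\textbf{Asymptotics at smooth and singular points.}
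At smooth points, and for regular densities, $L_tf$ converges to a weighted Laplace--Beltrami operator applied to $f$ \citep{HAL,BN}. Boundaries, edges, intersections and kinks create a term of order $t^{-1/2}$ \citep{BQWZ,PT}. \citet{AA} turned this term into statistical tests for particular singular models.

\subsection{Singularities in question}

\citet{Pal} began the study of $L_t$ at an isolated singularity. Under the hypotheses of \citet{SY}, which include an integrability condition on the curvature, the singularity can be filled in and $L_tf(o)$ converges. Pal then considered \emph{angularly conformal} metrics $g=e^{\Psi_1(\Theta)}\tilde g$, where $\Theta$ is the direction from $o$ and $\Psi_1\in C^2$. For these, $L_tf(o)$ has order $t^{-1/2}$, provided $d_g$ has a suitable expansion and a certain vector is nonzero. That vector vanishes, for instance, when $\Psi_1$ is even. Pal proposed the growth in $t$ as a detector of singularities, while cautioning through the example of a cone that it may miss non-removable ones.

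More recently, \citet{Dias} studied $L^p$ convergence of the related asymptotic mean value Laplacians on metric completions and gave an example of non-convergence on a punctured sphere. \citet{Pal2} showed that, on a compact manifold, the whole intrinsic operator determines the metric and the density.

The asymptotic results above start from a singularity of known type and describe the operator. We take up the converse question: \emph{if $L_tf$ does not grow at the rate $t^{-1/2}$, must the singularity be removable?}

\begin{definition}[\textbf{Removable singularity}]
The point $o$ is \emph{removable} if, in some topological chart around $o$, the distance $d_g$ is locally induced by a continuous Riemannian metric.
\end{definition}

The tangent cone at a removable singularity is Euclidean. Our positive results give more than removability, since they extend $g$ in the given smooth structure.

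\subsection{Main results}

The answer splits into two regimes.

\smallskip
\noindent\textbf{Regime A (surfaces, conformal metrics and cones).} For surfaces and conformal metrics, the growth exponent of $L_t$ determines the H\"older regularity of $g$ at $o$.

\begin{theorem}[\textbf{Removable singularities without curvature assumptions}]\label{thm:A}
Under the standing assumptions, let $0<\alpha<1$. Suppose that $d=2$, or that $g$ is conformal to a metric of class $C^\alpha$ on $\tM$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\|L_tf\|_\infty=O(t^{(\alpha-1)/2})$ as $t\downarrow0$, for every $f\in C^2(\tM)$.
\item[(ii)] This bound holds for $d$ functions in $C^2(\tM)$ with independent differentials at $o$.
\item[(iii)] $g$ extends across $o$ as a Riemannian metric of class $C^\alpha$.
\end{enumerate}
\end{theorem}

Thus on a surface any power saving over $t^{-1/2}$ removes the singularity. Nothing is assumed about the size of the derivatives of $g$ near $o$, or about tangent cones. If $g$ has directional limits, we can also locate the blow-up.

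\begin{theorem}[\textbf{Blow-up without a non-degeneracy condition}]\label{thm:B}
Under the standing assumptions, suppose that in a smooth chart centered at $o$ the matrices $g(\lambda\xi)$ converge to $g_0(\xi)$ as $\lambda\downarrow0$, uniformly for $|\xi|=1$. Extend $g_0$ homogeneously of degree zero. Then there is a continuous vector field $B$ on $\R^d$, depending only on $g_0$, such that
\begin{equation}\label{eq:profile}
\lim_{t\downarrow0}\sqrt t\,L_tf(\sqrt t\,\xi)=-p(o)\,df_o\bigl(B(\xi)\bigr)\qquad(f\in C^2(\tM),\ \xi\in\R^d).
\end{equation}
Assume in addition one of the following:
\begin{enumerate}
\item[(a)] $d=2$ and $g_0$ is H\"older continuous on the unit circle;
\item[(b)] $d\ge3$ and $g_0$ is conformal to a constant metric;
\item[(c)] $g_0$ is \emph{conical}: $g_0=dR^2+R^2g_S$, where $g_S$ is a smooth metric in the variable $\Theta=\xi/|\xi|\in S^{d-1}$, and $R=|\xi|L(\Theta)$ with $L$ smooth and positive.
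\end{enumerate}
Then $B\equiv0$ if and only if $g$ extends continuously across $o$. If it does not, then $\|L_tf\|_\infty\asymp t^{-1/2}$ whenever $df_o$ lies outside a fixed proper subspace.
\end{theorem}

The vector in Pal's non-degeneracy condition is a multiple of $B(0)$. By Theorem \ref{thm:B}, \emph{every} non-constant angular conformal factor is detected, and so is the cone in Pal's example. One has to look at distance of order $\sqrt t$ from $o$, and not only at $o$. The variance of $\sqrt t\,L_{n,t}f(x)$ is $O(1/(nt^{d/2}))$, so \eqref{eq:profile} also holds in probability for $L_{n,t}$ when $t\to0$ and $nt^{d/2}\to\infty$.

\smallskip
\noindent\textbf{Regime B (general metrics in dimension at least three).} Here no divergent upper bound on $L_t$, however slow, implies removability.

\begin{theorem}[\textbf{Non-removable singularities with arbitrarily slow growth}]\label{thm:C}
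Let $d\ge3$ and $\Lambda>1$, and let $\omega$ be a positive function with $\omega(t)\to\infty$ as $t\downarrow0$. There are a flat torus $(\tM,\tilde g)$ and a $C^\infty$ metric $g$ on $M$ satisfying \eqref{eq:comp} and $\vol_g=\vol_{\tilde g}$, with the following properties for constant $p$.
\begin{enumerate}
\item[(i)] $\|L_tf\|_\infty=O(\omega(t))$ as $t\downarrow 0$, for every $f\in C^2(\tM)$.
\item[(ii)] For every smooth $f$, $L_tf(x)$ converges at every $x\in\tM$, including $x=o$.
\item[(iii)] The tangent cone of $(\tM,d_g)$ at $o$ is a non-Euclidean normed space. In particular $o$ is not removable.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{The two endpoints}]
In Theorem \ref{thm:A}, the bound $o(t^{-1/2})$ would not give a continuous extension. The metric $e^{\sin\log\log(1/|x|)}|dx|^2$ near $0$ satisfies this bound, by Lemmas \ref{lem:basic}(c) and \ref{lem:red}. At the other end, we do not decide whether $\|L_tf\|_\infty=O(1)$ forces removability for general metrics when $d\ge3$.
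\end{remark}

\begin{remark}[\textbf{Why the dimension matters}]
The term of order $t^{-1/2}$ measures how far the coordinate barycenters of geodesic balls lie from their centers. Apart from constants, the perturbations of the flat metric with sublinear growth that are invisible to this quantity at first order are trace-free and divergence-free (Proposition \ref{prop:lin}). In the plane such tensors are holomorphic, hence constant. In three dimensions they include helical waves. These waves integrate to metrics in which every ball is exactly centered, and Theorem \ref{thm:C} superposes many of them.
\end{remark}

\begin{remark}[\textbf{Origins of the methods}]
Measures whose \emph{Euclidean} balls are centered were studied by \citet{Mat} and \citet{MP}. Here the distance itself is unknown, but for cones we use their idea of differentiating the identity at large radius. We combine it with a quadratic inequality for Busemann functions in the spirit of \citet{BI}. The relation between mean value properties and curvature for smooth metrics goes back to \citet{Wil}. Section \ref{sec:remove} follows the scaling method of \citet{Sim}. The counterexample uses widely separated frequencies as in \citet{Nash} and thin fast layers as in \citet{Hed}. That limits of oscillating Riemannian metrics can be Finsler is known from \citet{AB}.
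\end{remark}

\subsection{Organization of this paper}
Section \ref{sec:bar} reduces $L_t$ to a barycenter field. Section \ref{sec:liou} proves Liouville theorems for this field and deduces Theorem \ref{thm:B}. Theorems \ref{thm:A} and \ref{thm:C} are proved in Sections \ref{sec:remove} and \ref{sec:ex}.

\section{The barycenter field of a singular metric}\label{sec:bar}

\subsection{Definitions and basic estimates}

Call a metric $g$ on $\R^d$ \emph{admissible} if it is defined and continuous outside at most one point, and $\Lambda^{-2}I\le g\le\Lambda^2I$ for some $\Lambda$. Then $\Lambda^{-1}|x-y|\le d_g(x,y)\le\Lambda|x-y|$. Shortest curves exist, and a shortest curve from $x$ to $y$ has Euclidean length at most $\Lambda^2|x-y|$. Applying this to subarcs gives:
\begin{equation}\label{eq:visit}
\parbox{0.8\textwidth}{between its first and last visits to a Euclidean ball of radius $s$, a shortest curve has Euclidean length at most $2\Lambda^2s$.}
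\end{equation}
We also use that a curve $c:[0,1]\to\R^d$ from $x$ to $y$, of constant Euclidean speed $\ell$, satisfies
\begin{equation}\label{eq:straight}
\int_0^1|\dot c(s)-(y-x)|^2\,ds=\ell^2-|x-y|^2 .
\end{equation}

\begin{definition}[\textbf{Barycenter field}]
For admissible $g$, $x\in\R^d$ and $r>0$, put
\[
b_g(x,r)=r^{-d-1}\int_{\R^d}e^{-d_g(x,y)^2/r^2}(y-x)\,d\vol_g(y).
\]
We call $g$ \emph{centered} if $b_g\equiv0$.
\end{definition}

\begin{lemma}\label{lem:basic}
For admissible metrics with a common $\Lambda$, the following hold with $C=C(d,\Lambda)$.
\begin{enumerate}
\item[(a)] $|b_g|\le C$ and $|b_g(x,r)-b_g(x',r)|\le C|x-x'|/r$.
\item[(b)] If $|g(y)-g'(y)|\le\delta(1+|y-x|/r)$ wherever both are defined, then $|b_g(x,r)-b_{g'}(x,r)|\le C\delta$.
\item[(c)] If $g_j\to g$ locally uniformly outside one point, then $b_{g_j}\to b_g$ pointwise.
\item[(d)] The matrix field $\hat g(z)=g(x+\lambda z)$ has $b_{\hat g}(z,r)=b_g(x+\lambda z,\lambda r)$. For an affine bijection $T$, $b_{T^*g}(z,r)=(dT)^{-1}b_g(Tz,r)$.
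\end{enumerate}
\end{lemma}

\begin{proof}
If $\rho,\rho'\ge\Lambda^{-1}|z|$, the mean value theorem gives
\begin{equation}\label{eq:kernel}
|e^{-\rho^2/r^2}-e^{-\rho'^2/r^2}|\le Cr^{-1}|\rho-\rho'|\,e^{-c|z|^2/r^2}.
\end{equation}
The integrand in $b_g$ is bounded by $Cre^{-c|x-y|^2/r^2}$, and its gradient in $x$ by $Ce^{-c|x-y|^2/r^2}$. This proves (a). In (b), measuring the shortest curves of each metric with the other gives $|d_g-d_{g'}|(x,y)\le C\delta|x-y|(1+|x-y|/r)$. Now use \eqref{eq:kernel} and compare the volume densities. In (c), the same comparison and \eqref{eq:visit} give $d_{g_j}\to d_g$, and dominated convergence applies. Part (d) is a change of variables.
\end{proof}

By (d), $b_g(x,r)$ is fixed by the linear part of every affine isometry of $g$ that fixes $x$. In particular constant metrics are centered.

Now let $g$ be a metric on $M$ as in the introduction. Write it in a chart centered at any point of $\tM$, and use a cutoff to make it Euclidean outside a small ball. The result, still called $g$, is admissible.

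\begin{lemma}[\textbf{Reduction to the barycenter field}]\label{lem:red}
For $f\in C^2(\tM)$, uniformly for $x$ near the center of the chart,
\[
L_tf(x)=-t^{-1/2}\,p(x)\,df_x\bigl(b_g(x,\sqrt t)\bigr)+O(1).
\]
Moreover $L_tf=O(1)$ uniformly on compact subsets of $M$.
\end{lemma}

\begin{proof}
The cutoff does not change distances between points close to the center, and the remaining points contribute $O(e^{-c/t})$. Insert
$(f(y)-f(x))p(y)=p(x)\,df_x(y-x)+O(|y-x|^2)$
to obtain the formula. Away from $o$ we have $|g(y)-g(x)|\le C|y-x|$. Comparison with the constant metric $g(x)$ in Lemma \ref{lem:basic}(b) then gives $b_g(x,r)=O(r)$.
\end{proof}

\subsection{The linearized field}

For a field $h$ of symmetric matrices, define
\begin{equation}\label{eq:defL}
\mathcal L_rh(x)=r^{-d-1}\int e^{-|z|^2/r^2}z\Bigl[\tfrac12\tr h(x+z)-r^{-2}\int_0^1h(x+sz)(z,z)\,ds\Bigr]dz .
\end{equation}
This is the formal derivative of $b_{I+\delta h}$ at $\delta=0$; we justify the differentiation each time it is used. The operator $\mathcal L_r$ is convolution with a measure having Gaussian tails, so it acts on tempered distributions. Put $\tau=r^2/4$ and $P_\tau=e^{\tau\Delta}$. Gaussian integration by parts gives
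\begin{equation}\label{eq:heat}
\frac{4\,\mathcal L_rh}{\pi^{d/2}r}=P_\tau\nabla\tr h-\int_0^1P_{s^2\tau}\bigl[s(\nabla\tr h+2\dv h)+2\tau s^3\,\nabla\dv\dv h\bigr]ds .
\end{equation}
For $d=2$ and $h=2vI$, substitute $\lambda=s^2$ and integrate by parts in $\lambda$. The result is
\begin{equation}\label{eq:Q}
\mathcal L_r(2vI)=\frac{\pi r}2\,Q_\tau v,\qquad Q_\tau v:=\nabla\Bigl(P_\tau v-\int_0^1P_{\lambda\tau}v\,d\lambda\Bigr)=\frac\tau2\nabla\Delta v+O(\tau^2).
\end{equation}
The last expansion holds in distributions, and uniformly if $v\in C_c^\infty$.

\section{Centered metrics and blow-up of graph Laplacians}\label{sec:liou}

\subsection{Liouville theorems}

\begin{proposition}[\textbf{The linear case}]\label{prop:lin}
Let $h\in L^1_{\rm loc}$ satisfy $h=O(|x|^\alpha)$ at infinity, with $\alpha<1$, and $\mathcal L_rh=0$ for all $r>0$. Then $\tr h$ is constant and $\dv h=0$. If $d=2$, or if $h$ is a function times $I$, then $h$ is constant.
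\end{proposition}

\begin{proof}
Expand \eqref{eq:heat} in distributions as $\tau\downarrow0$. The constant term gives $\dv h=\frac12\nabla\tr h$. Using this, the coefficient of $\tau$ is $(1-\frac12-\frac14)\nabla\Delta\tr h$, which must vanish too. So the Fourier transform of $\tr h$ is supported at the origin. Hence $\tr h$ is a polynomial, and it is constant by the growth bound. It follows that $\dv h=0$. If $d=2$, then $h_{11}-h_{22}-2ih_{12}$ is an entire function of sublinear growth, hence constant.
\end{proof}

\begin{lemma}\label{lem:harm}
If $g$ is admissible and centered, then $\sum_j\partial_j(\sqrt{\det g}\,g^{ij})=0$ in distributions on $\R^d$. If moreover $d\ge3$ and $g$ is conformal to a constant metric, then $g$ is constant.
\end{lemma}

\begin{proof}
Let $\phi$ be a test function supported away from the singular point. By symmetry of the kernel,
\[
0=-\frac2r\int\phi\,b_g(\cdot,r)\,d\vol_g
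=r^{-d-2}\iint e^{-d_g(x,y)^2/r^2}\bigl(\phi(y)-\phi(x)\bigr)(y-x)\,d\vol_g\,d\vol_g .
\]
Put $y=x+rz$ and let $r\to0$. By continuity of $g$, the limit is $\frac12\pi^{d/2}\int g^{-1}\nabla\phi\,d\vol_g$. The equation extends across the singular point by a cutoff, since its coefficients are bounded and $d\ge2$. If $g=e^{2u}G$ with $G$ constant, it says that $e^{(d-2)u}$ is constant.
\end{proof}

In the plane Lemma \ref{lem:harm} says nothing about the conformal factor. That factor appears two orders later in $r$, and a H\"older metric has no expansion to that order. We overcome this by comparing $g$ with metrics of constant curvature.

\begin{proposition}[\textbf{The planar case}]\label{prop:plane}
Let $g$ be an admissible centered metric on $\R^2$, locally of class $C^\alpha$ on $\Omega=\R^2\setminus\{a\}$ for some $0<\alpha<1$. Then $g$ is constant.
\end{proposition}

\begin{proof}
\textbf{Step 1: the conformal class is constant.} This is the theorem of \citet{Jor}; we recall the argument of \citet{Nit}. By Lemma \ref{lem:harm}, the matrix $G=g/\sqrt{\det g}$ is the derivative of a Lipschitz map $F$. As $G$ is positive definite, $\mathrm{id}+F$ is a bi-Lipschitz homeomorphism of the plane. The Lipschitz map $(\mathrm{id}-F)\circ(\mathrm{id}+F)^{-1}$ has derivative $(I-G)(I+G)^{-1}$. This matrix is symmetric, and it is trace-free because $\det G=1$. So the map is antiholomorphic, hence affine, and $G$ is constant. After a linear change of variables, $g=e^{2u}I$ with $u$ bounded.

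\smallskip
\noindent\textbf{Step 2: comparison with constant curvature.} Put $\kappa=\alpha^2/2$. Suppose $u\in C^\gamma_{\rm loc}(\Omega)$ for some non-integer $\gamma\in[\alpha,3)$. Fix $x_0\in\Omega$. All constants below are locally uniform in $x_0$. Translating and rescaling $g$, we may assume $x_0=0$ and $u(0)=0$.

For a complex polynomial $q$ of degree at most two with $q(0)=0$, and for $K\in\R$, set
\[
u_0(z)=\operatorname{Re}q(z)-\log\Bigl(1+\frac K4\Bigl|\int_0^ze^{q(\zeta)}d\zeta\Bigr|^2\Bigr)
\]
near $0$, and extend $u_0$ to a function in $C_c^\infty(\R^2)$. The metric $g'=e^{2u_0}I$ has constant curvature $K$ near $0$. The second-order Taylor polynomial of $u_0$ is $\operatorname{Re}q-K|z|^2/4$. We can therefore choose $q$ and $K$ so that $u$ and $u_0$ agree at $0$ to order $\lfloor\gamma\rfloor$. The coordinates are $g'$-harmonic. By the local rotational symmetry of $g'$, they have the mean value property on small geodesic circles around $0$. Thus $b_{g'}(0,r)=O(e^{-c/r^2})$. We claim that
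\begin{equation}\label{eq:gain}
|Q_\tau(u-u_0)(0)|\le Cr^{\gamma+\kappa-1}\qquad(\tau=r^2/4,\ r\le1).
\end{equation}

Let $v=u-u_0$. For small $s$ and $|y|,|y'|\le Cs$,
\[
|v(y)|\le Cs^\gamma,\qquad |v(y)-v(y')|\le Cs^{\gamma-\alpha}|y-y'|^\alpha .
\]
Let $|z|=s$, and let $c$ be a shortest curve from $0$ to $z$ for either $g$ or $g'$, with constant Euclidean speed. Its Euclidean length is $s(1+O(s^\alpha))$. By \eqref{eq:straight}, $|c(\lambda)-\lambda z|\le Cs^{1+\alpha/2}$. Hence
\[
\int_c(e^u-e^{u_0})\,|dy|=s\int_0^1v(\lambda z)\,d\lambda+O(s^{1+\gamma+\kappa}).
\]
The difference $d_g(0,z)-d_{g'}(0,z)$ lies between the values of the left side on the two curves. Both distances are $s(1+O(s^\alpha))$, so
\[
d_g(0,z)^2-d_{g'}(0,z)^2=2|z|^2\int_0^1v(\lambda z)\,d\lambda+O(|z|^{2+\gamma+\kappa}).
\]
The exponents $2u-d_g^2/r^2$ and $2u_0-d_{g'}^2/r^2$ both equal $-|z|^2/r^2+O\bigl(|z|^\alpha(1+|z|^2/r^2)\bigr)$. By the mean value theorem, the difference of their exponentials is
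\[
e^{-|z|^2/r^2}\Bigl[2v(z)-\frac{2|z|^2}{r^2}\int_0^1v(\lambda z)\,d\lambda\Bigr]+O\bigl(|z|^{\gamma+\kappa}e^{-c|z|^2/r^2}\bigr)
\]
for $z$ in a fixed small disk. Multiply by $r^{-3}z$ and integrate. The exterior of the disk contributes $O(e^{-c/r^2})$, so
$b_g(0,r)-b_{g'}(0,r)=\mathcal L_r(2vI)(0)+O(r^{\gamma+\kappa})$.
Since $b_g=0$, \eqref{eq:Q} gives \eqref{eq:gain}.

\smallskip
\noindent\textbf{Step 3: regularity.} Put $\gamma'=\min(\gamma+\kappa,3)$. As $Q_\tau u_0=O(r^2)$, Step 2 gives $|Q_\tau u|\le Cr^{\gamma'-1}$ locally uniformly in $\Omega$. Also $|Q_\tau u|\le C/r$ on all of $\R^2$, because $u$ is bounded. The symbol of $Q_\tau$ is $i\xi\,m(\tau|\xi|^2)$, where
\[
m(s)=e^{-s}-\int_0^1e^{-\lambda s}d\lambda<0\qquad(s>0).
\]
It does not vanish for $\xi\neq0$. So the Littlewood--Paley piece $u_n$ of $u$ at frequency $2^n$ can be written as
\[
u_n(x)=2^{-n}\int\psi(z)\cdot Q_{4^{-n}}u(x-2^{-n}z)\,dz
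\]
with a fixed vector-valued Schwartz function $\psi$. It follows that $|\nabla^ku_n|\le C_k2^{n(k-\gamma')}$ locally in $\Omega$. Hence $u\in C^\beta_{\rm loc}(\Omega)$ for every non-integer $\beta<\gamma'$. Iterating from $\gamma=\alpha$, we obtain this for every non-integer $\beta<3$.

\smallskip
\noindent\textbf{Step 4: the curvature vanishes.} Apply \eqref{eq:gain} with $\gamma\in(3-\kappa,3)$. Since $\Delta u_0=-Ke^{2u_0}$ near $x_0$, we get
\[
\lim_{\tau\downarrow0}\frac2\tau Q_\tau u(x_0)=\nabla\Delta u_0(x_0)=2\Delta u(x_0)\,\nabla u(x_0),
\]
locally uniformly in $x_0$. By \eqref{eq:Q}, the distributional limit is $\nabla\Delta u$. Thus $\Delta u\in C^1(\Omega)$ and $\Delta u=k\,e^{2u}$ for a constant $k$. Test this against $\phi((x-a)/R)$, where $\phi\ge0$ is a bump function supported in an annulus. As $u$ is bounded, $|k|R^2\le C$ for all $R$, so $k=0$. A bounded harmonic function on the punctured plane is constant.
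\end{proof}

\begin{proposition}[\textbf{The conical case}]\label{prop:cone}
A centered conical metric, in the sense of Theorem \ref{thm:B}(c), is constant.
\end{proposition}

\begin{proof}
Let $\mathbb E$ denote the average over $(S^{d-1},g_S)$. The components of $\Theta/L(\Theta)$ are linearly independent. So there is an invertible matrix $T$ such that $T\xi=R\,\Phi(\Theta)$ and the functions $\sqrt d\,\Phi_1,\dots,\sqrt d\,\Phi_d$ are orthonormal for $\mathbb E$. The squared distance on the cone is
\[
R^2+R'^2-2RR'\chi(\Theta,\Theta'),\qquad \chi=\cos\min(d_{g_S},\pi).
\]
The identity $b_{g_0}(\xi,1)=0$ therefore reads
\[
\mathbb E_{\Theta'}\int_0^\infty e^{-s^2+2sR\chi(\Theta,\Theta')}\bigl(s\Phi(\Theta')-R\Phi(\Theta)\bigr)s^{d-1}ds=0 .
\]
Differentiating at $R=0$ gives
\begin{equation}\label{eq:repro}
\Phi(\Theta)=d\,\mathbb E_{\Theta'}\bigl[\chi(\Theta,\Theta')\Phi(\Theta')\bigr].
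\end{equation}
Apply Bessel's inequality to $\chi(\Theta,\cdot)$ and to each component of $\nabla_\Theta\chi(\Theta,\cdot)$. By \eqref{eq:repro} and its gradient, for almost every $\Theta$,
\begin{equation}\label{eq:bessel}
\frac1d\bigl(|\Phi|^2+|\nabla\Phi|^2\bigr)(\Theta)\le\mathbb E_{\Theta'}\bigl[\chi^2+|\nabla_\Theta\chi|^2\bigr]\le1 .
\end{equation}
By Lemma \ref{lem:harm}, $R\Phi$ is harmonic, so $\Delta_{g_S}\Phi=-(d-1)\Phi$. Since $\mathbb E|\Phi|^2=1$, the left side of \eqref{eq:bessel} has average one. Thus Bessel's inequality is an equality almost everywhere, and $\chi(\Theta,\cdot)$ lies in the span of the $\Phi_i$. By \eqref{eq:repro} and continuity, $\chi(\Theta,\Theta')=\Phi(\Theta)\cdot\Phi(\Theta')$. In particular $|\Phi|=1$, and $d_{g_0}(\xi,\xi')=|T\xi-T\xi'|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

\begin{proof}
Put $B(\xi)=b_{g_0}(\xi,1)$. By Lemma \ref{lem:basic}(c),(d), we have $b_g(r\xi,r)\to B(\xi)$, and Lemma \ref{lem:red} gives \eqref{eq:profile}. By homogeneity $b_{g_0}(\xi,r)=B(\xi/r)$, so $B\equiv0$ means that $g_0$ is centered. In cases (a), (b) and (c), this forces $g_0$ to be constant, by Proposition \ref{prop:plane}, Lemma \ref{lem:harm} and Proposition \ref{prop:cone} respectively. Conversely, a constant metric is centered. Finally, $g_0$ is constant exactly when $g$ extends continuously. The exceptional subspace is the annihilator of the values of $B$.
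\end{proof}

\section{Extending the metric across the singularity}\label{sec:remove}

\subsection{Limits of rescaled metrics}

\begin{lemma}\label{lem:blow}
Let $0<\alpha<1$, and let $g_j$ be admissible with a common $\Lambda$. Suppose their singular points satisfy $|a_j|\ge2$ and $a_j\to a\in\R^d\cup\{\infty\}$, and that $g_j(0)\to G$. Let $\delta_j>0$ be bounded and put $h_j=(g_j-g_j(0))/\delta_j$. Assume:
\begin{enumerate}
\item[(1)] $h_j\to h$ locally uniformly on $\R^d\setminus\{a\}$, and $h$ is locally $C^\alpha$ there;
\item[(2)] $|h_j(z)|\le C|z|^\alpha\bigl(1+|z|^{1/2}|z-a_j|^{-1/2}\bigr)$ for all $z\neq a_j$;
\item[(3)] $\sup_x|b_{g_j}(x,r)|=o(\delta_j)$ for each $r>0$;
\item[(4)] $d=2$, or $h$ is a function times $G$.
\end{enumerate}
Then $h=0$.
\end{lemma}

\begin{proof}
As $h(0)=0$, it suffices to show that $h$ is constant. We may assume $\delta_j\to\delta$. If $\delta>0$, then $G+\delta h$ is centered by Lemma \ref{lem:basic}(c). It is constant by Proposition \ref{prop:plane} or Lemma \ref{lem:harm}.

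Let $\delta=0$. After convergent linear changes of variables, $g_j(0)=I$. Fix $x\ne a$. Let $c_j$ be a $g_j$-shortest curve from $x$ to $y$, of Euclidean length $\ell_j$. By (2) and \eqref{eq:visit}, the integral of $|h_j|$ along $c_j$ is at most $C(1+|y|)^3$. The same is true along the segment $[x,y]$. Since $|\sqrt{1+s}-1|\le|s|$ for $s\ge-1$,
\begin{equation}\label{eq:dom}
|d_{g_j}(x,y)-|x-y||+\bigl(\ell_j-|x-y|\bigr)\le C\delta_j(1+|y|)^3 .
\end{equation}
By \eqref{eq:straight}, $c_j$ converges uniformly to the segment, and its velocity converges in $L^2$.

Suppose $a\notin[x,y]$, which holds for almost every $y$, and put $z=y-x$. By (1), for both $c_j$ and the segment, the $g_j$-length minus the Euclidean length equals
\[
\frac{\delta_j}{2|z|}\int_0^1h(x+sz)(z,z)\,ds+o(\delta_j).
\]
The segment bounds $d_{g_j}(x,y)$ from above, and $\ell_j\ge|z|$ gives the matching lower bound. Therefore
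\[
\frac{d_{g_j}(x,y)^2-|z|^2}{\delta_j}\to\int_0^1h(x+sz)(z,z)\,ds,\qquad\frac{\sqrt{\det g_j(y)}-1}{\delta_j}\to\frac12\tr h(y).
\]
By \eqref{eq:kernel}, \eqref{eq:dom} and (2), the integrands of $(b_{g_j}-b_I)(x,r)/\delta_j$ are bounded by $Ce^{-c|y|^2}(1+|y-a_j|^{-1/2})$, with constants depending on $x$ and $r$. They are uniformly integrable with uniformly small tails. Passing to the limit, (3) gives $\mathcal L_rh(x)=0$. By (2), $h$ is locally integrable and $O(|z|^\alpha)$ at infinity, so Proposition \ref{prop:lin} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}

\begin{proof}
Use the chart of Lemma \ref{lem:red} at $o$. Thus $g$ is $C^1$ on $\R^d\setminus\{0\}$ and Euclidean outside a compact set. If (iii) holds, Lemma \ref{lem:basic}(b) with the constant metric $g(x)$ gives $|b_g(x,r)|\le Cr^\alpha$. This proves (i), which clearly implies (ii).

Assume (ii). We have
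\begin{equation}\label{eq:hyp}
|b_g(x,r)|\le Cr^\alpha\qquad\text{for all }x\in\R^d,\ r>0 .
\end{equation}
For small $x$ and $r$ this is Lemma \ref{lem:red}, and otherwise it follows from Lemma \ref{lem:basic}(a),(b).

We rescale twice in the same manner. Given $x_j\ne y_j$, put
\[
r_j=|x_j-y_j|,\quad\delta_j=|g(x_j)-g(y_j)|,\quad g_j(z)=g(x_j+r_jz),\quad a_j=-x_j/r_j ,
\]
and define $h_j$ as in Lemma \ref{lem:blow}. Both times we shall have $|a_j|\ge2$ and $\delta_j/r_j^\alpha\to\infty$. Then \eqref{eq:hyp} gives hypothesis (3). In the conformal case, $g_j(z)$ differs from a multiple of $g_j(0)$ by $O(r_j^\alpha|z|^\alpha)$, which gives (4). Also $|h_j|=1$ at the unit vector $(y_j-x_j)/r_j$. So Arzel\`a--Ascoli and Lemma \ref{lem:blow} yield a contradiction once we have (2) and local $C^\alpha$ bounds for $h_j$ away from $a_j$.

\smallskip
\noindent\textbf{Step 1: a scale-invariant estimate.} We show that
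\begin{equation}\label{eq:scaleinv}
|g(x)-g(y)|\le C\bigl(|x-y|/|x|\bigr)^\alpha\qquad\text{if }|x-y|\le|x|/2 .
\end{equation}
For $0<\varepsilon<1$, let
\[
M_\varepsilon=\sup\Bigl\{|g(x)-g(y)|\Bigl(\frac{|x|-\varepsilon}{|x-y|}\Bigr)^\alpha:\ 0<|x-y|\le\frac{|x|-\varepsilon}2\Bigr\}.
\]
This is finite, and it suffices to bound it uniformly in $\varepsilon$. Suppose $M_{\varepsilon_j}\to\infty$. Choose $x_j,y_j$ realizing at least half the supremum, and put $T_j=(|x_j|-\varepsilon_j)/r_j$. Then $\delta_jT_j^\alpha\to\infty$. Both $\delta_j$ and $x_j$ are bounded, so $|a_j|\ge T_j\to\infty$ and $\delta_j/r_j^\alpha\to\infty$.

The choice of $x_j,y_j$ gives $|h_j(z)-h_j(z')|\le4|z-z'|^\alpha$ for $|z|,|z'|\le T_j/8$. For $|z|\ge T_j/8$ we have $|h_j(z)|\le C/\delta_j\le C|z|^\alpha$. These are the required bounds, and the contradiction proves \eqref{eq:scaleinv}.

\smallskip
\noindent\textbf{Step 2: decay at the singularity.} By \eqref{eq:scaleinv}, the number
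\[
N_\varepsilon=\sup\Bigl\{\frac{|g(x)-g(y)|}{|x-y|^\alpha}\min\bigl(1,|x|/\varepsilon\bigr)^\alpha:\ 0<|x-y|\le\frac{|x|}2\Bigr\}
\]
is finite. Suppose $N_{\varepsilon_j}\to\infty$, and again choose $x_j,y_j$ realizing at least half the supremum. Then $|a_j|\ge2$, $\delta_j/r_j^\alpha\to\infty$, and
\[
|h_j(z)-h_j(z')|\le2|z-z'|^\alpha\max\Bigl(1,\frac{|a_j|}{|z-a_j|}\Bigr)^\alpha\qquad\text{if }|z-z'|\le\frac{|z-a_j|}2 .
\]
This gives the local H\"older bounds, and also $|h_j(z)|\le2|z|^\alpha$ for $|z|\le|a_j|/2$. Since $d\ge2$, annuli are connected. So the oscillation of $h_j$ on $\{s\le|z-a_j|\le2s\}$ is at most $C\max(s,|a_j|)^\alpha$. Summing over dyadic annuli,
\[
|h_j(z)|\le C|z|^\alpha\Bigl(1+\log_+\frac{|a_j|}{|z-a_j|}\Bigr)\qquad\text{for }|z|\ge|a_j|/2 .
\]
This implies (2), and we again reach a contradiction.

Thus $N_\varepsilon$ is bounded. Letting $\varepsilon\to0$ gives $|g(x)-g(y)|\le C|x-y|^\alpha$ whenever $|x-y|\le|x|/2$. Summing over dyadic annuli once more, $g$ has a limit $g(0)$ with $|g(x)-g(0)|\le C|x|^\alpha$. These two bounds show that $g\in C^\alpha$, and $g(0)$ is positive definite by \eqref{eq:comp}.
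\end{proof}

\section{Non-removable singularities with slowly growing graph Laplacian}\label{sec:ex}

\subsection{Construction of the metric}

Let $d\ge3$ and fix $0<\sigma\le\min(1/4,\log\Lambda)$. The function $W(r)=\max(1,\inf_{s\le r}\omega(s^2))$ is nonincreasing and tends to infinity as $r\downarrow0$. Choose a strictly decreasing sequence $r_l\le4^{-l}$, $l\ge1$, with $W(r_l)\ge2^l$. Put $\varepsilon_l=r_{l+1}^2$.

Take smooth radial functions $\chi_l\ge0$ supported in $\{2^{-l-1}\le|x|\le2^{1-l}\}$, with $|\nabla\chi_l|\le C2^l$. We require $\sum_l\chi_l\le1$, with equality for $0<|x|\le1/2$. Split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with $|I_l|\ge\varepsilon_l^{-4}$. Define the \emph{amplitudes}
\[
\sigma_i(x)=\sigma\chi_l(x)/|I_l|\qquad(i\in I_l).
\]
For all nonzero $x,x'$ they satisfy
\begin{equation}\label{eq:amp}
\sum_i|\sigma_i(x')-\sigma_i(x)|\le C|x'-x|/|x| .
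\end{equation}
Next choose integer \emph{frequencies} $k_i$ inductively, each dividing the next. With $K_i=k_1+\dots+k_i$ and $K_0=0$, we require
\begin{equation}\label{eq:freq}
k_i\ge\varepsilon_l^{-7}(1+K_{i-1}),\qquad W(k_i^{-1/2})\ge K_{i-1}\qquad(i\in I_l).
\end{equation}

Write $x=(z,y)\in\R\times\R^{d-1}$. On $\R^{d-1}$, let $D(s)=\diag(e^s,e^{-s},1,\dots,1)$, and let $R(\theta)$ rotate the first two coordinates by the angle $\theta$. Define
\begin{equation}\label{eq:metric}
g=dz^2+|A(x)\,dy|^2,\qquad A(x)=D(\sigma_m(x))R(k_mz)\cdots D(\sigma_1(x))R(k_1z).
\end{equation}
Here $m$ is any index beyond which the amplitudes vanish near $x$. Increasing $m$ multiplies $A$ on the left by a rotation, which does not change $g$. So $g$ is smooth on $\R^d\setminus\{0\}$ and Euclidean for $|x|\ge1$. Moreover $\det g=1$ and $e^{-2\sigma}I\le g\le e^{2\sigma}I$.

\subsection{Cancellation away from the singularity}

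\begin{lemma}\label{lem:sym}
For $x\ne0$ and $r<k_1^{-1/2}$, we have $|b_g(x,r)|\le Cr\bigl(|x|^{-1}+W(r)\bigr)$. Also $b_g(0,r)=0$ for all $r$.
\end{lemma}

\begin{proof}
Let $x=(z_0,y_0)$ and choose $j$ with $k_j<r^{-2}\le k_{j+1}$. Define a metric $g'$ by making two changes in \eqref{eq:metric}. Freeze all amplitudes at their values $\sigma_i=\sigma_i(x)$. For $i<j$, also freeze the angles $k_iz$ at $z=z_0$. Comparing the products one factor at a time and using \eqref{eq:amp},
\[
|g(x')-g'(x')|\le C\bigl(|x|^{-1}+K_{j-1}\bigr)|x'-x| .
\]
By \eqref{eq:freq}, $K_{j-1}\le W(r)$. So Lemma \ref{lem:basic}(b) reduces the first claim to $|b_{g'}(x,r)|\le Cr$.

Choose $z_1\in(2\pi/k_{j+1})\mathbb Z$ with $|z_1-z_0|\le\pi r^2$. Then $k_iz_1\in2\pi\mathbb Z$ for every $i>j$. Let $A_0$ be the constant product of the factors with $i<j$. In the affine coordinates $\zeta=z-z_1$ and $\eta=R(k_jz_1)A_0(y-y_0)$,
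\[
g'=d\zeta^2+|D(\sigma_m)R(k_m\zeta)\cdots D(\sigma_j)R(k_j\zeta)\,d\eta|^2 .
\]
Let $J=\diag(1,-1,1,\dots,1)$. Since $JD(s)J=D(s)$ and $JR(\theta)J=R(-\theta)$, the maps
\[
(\zeta,\eta)\mapsto(\zeta,-\eta),\qquad(\zeta,\eta)\mapsto(-\zeta,J\eta)
\]
are isometries of $g'$. Their only common fixed vector is zero, so $b_{g'}((z_1,y_0),r)=0$. Lemma \ref{lem:basic}(a) now gives $|b_{g'}(x,r)|\le Cr$.

The amplitudes are radial, so the same two maps, taken in the coordinates $(z,y)$, preserve $g$. Hence $b_g(0,r)=0$.
\end{proof}

\subsection{The distance near the singularity}

Let $E=\diag(e^{-\sigma},e^{-\sigma},1,\dots,1)$ on $\R^{d-1}$, and define a norm on $\R^d$ by
\[
\|(\zeta,\eta)\|_*=\min_{\eta=\eta_1+\eta_2}\Bigl(\sqrt{\zeta^2+|\eta_1|^2}+|E\eta_2|\Bigr).
\]
Its dual unit ball is
\begin{equation}\label{eq:dual}
\bigl\{(\mu,P):\ \mu^2+|P|^2\le1,\ |E^{-1}P|\le1\bigr\}.
\end{equation}
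The boundary of this ball contains the segment $\{(\mu,e^{-\sigma}e_1):\mu^2\le1-e^{-2\sigma}\}$. So the norm is not Euclidean.

\begin{lemma}\label{lem:norm}
If $|x|,|x'|\le2^{-l-2}$, then $\bigl|d_g(x,x')-\|x-x'\|_*\bigr|\le C\varepsilon_l$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_l$ and $j=\min I_l$. Freeze the amplitudes at a point $x_0$ with $0<|x_0|\le2^{-l}$. Then $\sigma_i=0$ for $i<j$, $\sum\sigma_i=\sigma$ and $\max\sigma_i\le\varepsilon^4$. Call the resulting metric $g'=dz^2+|A(z)dy|^2$. Let $U\subset\R$ be any interval of length at least $\varepsilon^3$.

\smallskip
\noindent\textbf{Step 1: most layers are nearly Euclidean.} We claim that
\begin{equation}\label{eq:most}
\frac1{|U|}\int_U|A^TA-I|\,dz\le C\varepsilon^2 .
\end{equation}
Let $S_i=R(-K_iz)D(\sigma_i)R(K_iz)$ and $\Pi_i=S_i\cdots S_1$. Then $A=R(K_mz)\Pi_m$ and $|\Pi_i|\le C$. We have $S_i=I+\sigma_iY_i+O(\sigma_i^2)$, where the entries of $Y_i$ are $0$, $\pm\cos2K_iz$ or $\pm\sin2K_iz$. With $\Sigma_i=\sum_{q\le i}\sigma_qY_q$, summation by parts gives
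\[
|\Pi_m-I|\le C\Bigl(|\Sigma_m|+\sum_i\sigma_i|\Sigma_i|+\sum_i\sigma_i^2\Bigr).
\]
Distinct frequencies $K_q$ with $q\ge j$ differ by at least $\varepsilon^{-7}$. Expanding the square,
\[
\frac1{|U|}\int_U|\Sigma_i|^2dz\le C\sum_q\sigma_q^2+C\sum_{q\ne q'}\frac{\sigma_q\sigma_{q'}}{|U|\,|K_q-K_{q'}|}\le C\varepsilon^4 .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:most}.

\smallskip
\noindent\textbf{Step 2: every horizontal direction has a fast layer.} For $z\in(2\pi/k_{j+1})\mathbb Z$ we have $A(z)=D(\sigma)R(K_jz)$. By \eqref{eq:freq}, the angles $K_jz$ of the points of this lattice in $U$ are $C\varepsilon$-dense modulo $2\pi$. We can thus rotate the first two coordinates of a given vector almost onto the second axis. So for each $\eta$ there is $z\in U$ with
\begin{equation}\label{eq:fast}
|A(z)\eta|\le|E\eta|+C\varepsilon|\eta| .
\end{equation}

\smallskip
\noindent\textbf{Step 3: short displacements.} Let $v=(\zeta,\eta)$ with $|v|\le\varepsilon^2$. We show that
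\begin{equation}\label{eq:short}
\bigl|d_{g'}(x_0,x_0+v)-\|v\|_*\bigr|\le C\varepsilon^3 .
\end{equation}
Changing $v$ by $O(\varepsilon^3)$, we may assume $|\zeta|\ge\varepsilon^3$. Let $U$ be the interval between the heights of the two endpoints.

For the upper bound, take an optimal decomposition $\eta=\eta_1+\eta_2$. First follow the segment with displacement $(\zeta,\eta_1)$. By \eqref{eq:most}, its length is at most $(1+C\varepsilon^2)|(\zeta,\eta_1)|$. Then move vertically by at most $\varepsilon^3$ to a layer where \eqref{eq:fast} holds for $\eta_2$. Travel by $\eta_2$ in that layer, and return vertically. The total length is at most $\|v\|_*+C\varepsilon^3$.

For the lower bound, take $(\mu,P)$ in the set \eqref{eq:dual}. The matrix $A^{-T}$ acts only on the first two coordinates and has operator norm at most $e^\sigma$. So $|A^{-T}P|\le|E^{-1}P|\le1$ for every $z$. The function $w(z)=(1-|A^{-T}P|^2)^{1/2}$ satisfies $w\ge|\mu|-C|A^TA-I|^{1/2}$. Along any curve, the Cauchy--Schwarz inequality gives
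\[
\sqrt{\dot z^2+|A\dot y|^2}\ge w(z)|\dot z|+P\cdot\dot y .
\]
Integrating and using \eqref{eq:most},
\[
d_{g'}(x_0,x_0+v)\ge\int_Uw\,dz+P\cdot\eta\ge\mu\zeta+P\cdot\eta-C\varepsilon|\zeta| .
\]
Taking the supremum over $(\mu,P)$ proves \eqref{eq:short}.

\smallskip
\noindent\textbf{Step 4: conclusion.} If $|x_0|\ge\varepsilon$, then \eqref{eq:amp} gives $|g-g'|\le C\varepsilon$ within distance $2\varepsilon^2$ of $x_0$. So \eqref{eq:short} also holds for $g$ at such points.

Consider the segment $[x,x']$ and a $g$-shortest curve from $x$ to $x'$. Since $e^{2\sigma}<2$, both lie in the ball of radius $2^{-l}$ and have Euclidean length at most one. Cut each into at most $2\varepsilon^{-2}$ arcs of Euclidean length at most $\varepsilon^2$. By \eqref{eq:visit}, the arcs starting in $\{|x_0|<\varepsilon\}$ have total length $O(\varepsilon)$. Each other arc contributes an error $O(\varepsilon^3)$, by \eqref{eq:short}. The triangle inequality for $d_g$ along the segment gives the upper bound. The triangle inequality for $\|\cdot\|_*$ along the shortest curve gives the lower bound.
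\end{proof}

\subsection{Proof of Theorem \ref{thm:C}}

\begin{proof}
As $g$ is Euclidean outside the unit ball, it defines a metric on the torus $\R^d/(10\mathbb Z)^d$ punctured at $o=0$.

\emph{Proof of (i).} Let $r$ be small, and choose $l$ with $r_{l+1}<r\le r_l$. If $|x|\ge2^{-l-3}$, then $|x|^{-1}\le8W(r)$, and Lemma \ref{lem:sym} gives $|b_g(x,r)|\le CrW(r)$.

If $|x|<2^{-l-3}$, compare the integral defining $b_g(x,r)$ with $\int e^{-\|v\|_*^2/r^2}v\,dv=0$. Recall that $\vol_g$ is Lebesgue measure. By \eqref{eq:kernel} and Lemma \ref{lem:norm},
\[
|b_g(x,r)|\le C\varepsilon_l/r+Ce^{-c4^{-l}/r^2}\le Cr,
\]
because $\varepsilon_l\le r^2$ and $r\le4^{-l}$. So $|b_g(x,r)|\le CrW(r)$ for all $x$. Since $W(\sqrt t)\le\omega(t)$ for small $t$, Lemma \ref{lem:red} gives (i).

\emph{Proof of (iii).} As $\varepsilon_l=o(2^{-l})$, Lemma \ref{lem:norm} shows that
\begin{equation}\label{eq:tangent}
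r^{-1}d_g(rv,rv')\to\|v-v'\|_*\qquad(r\downarrow0),
\end{equation}
locally uniformly in $v,v'$. The tangent cone is therefore $(\R^d,\|\cdot\|_*)$. By the Mazur--Ulam theorem, it is not isometric to Euclidean space.

\emph{Proof of (ii).} At $x\ne o$ the metric is smooth, and convergence is classical. At $o$, expand $f$ to second order. The linear term vanishes because $b_g(0,r)=0$. By \eqref{eq:tangent} and dominated convergence,
\[
\lim_{t\downarrow0}L_tf(o)=-\frac p2\int_{\R^d}e^{-\|v\|_*^2}\,\nabla^2f(o)(v,v)\,dv .\qedhere
\]
\end{proof}

\end{document}
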